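\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\tl}{\underline{\theta}}
\newcommand{\tu}{\bar{\theta}}

\begin{document}

\title{Cursed Signaling with Many Stages:\\ A Horizon-Free Entropy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver with cursedness $\chi\in(0,1)$ misreads every informative message. We ask how far these errors can add up when the sender moves many times. In any multi-stage game with one informed player and observed actions, the play that the receiver perceives in a Cursed Sequential Equilibrium is an approximate Bayesian equilibrium. For $\chi\le 1/2$, the error is at most a constant times $\chi$ times an entropy integral of the sender's preferences, whatever the horizon and the message spaces. For every prior, this bound is tight up to a factor of eight as $\chi\to0$. In Spence's model with one-dimensional types, a density bounded above and below, and costs inversely proportional to ability, actual wages and effort approach the one-shot Bayesian equilibria as $\chi\to0$, uniformly over ways of dividing education into stages. With types of dimension much larger than $1/\chi$, by contrast, a slightly cursed firm can pay every worker almost the top wage.
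\end{abstract}

\section{Introduction}

Most signals are sent in pieces. The education in Spence (1973) is a single number, but an employer sees a record of many decisions: which courses to take, whether to stay another year, whether to sit an exam. If the employer is Bayesian and acts only at the end, the difference is immaterial, because the whole record can be treated as one message.

This reduction fails when the employer is \emph{cursed}, that is, when it underestimates how much the worker's choices depend on her private information (Eyster and Rabin, 2005). In the Cursed Sequential Equilibrium (CSE) of Fong, Lin and Palfrey (2025), the receiver treats each move as uninformative with probability $\chi$. Lin and Tan (2025) apply CSE to job market signaling with a single education choice. They find that the Riley (1979) outcome survives in a modified form, with wages compressed and signaling costs reduced in proportion to $\chi$. They also find that these conclusions depend on the richness of the message space.

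How much can a richer message space amplify cursedness? The question is sharpest when messages arrive over time, because the bias is then applied afresh at every stage. Ellis and Spiegler (2026) observe that cursedness in CSE compounds across stages, and Azrieli and Das (2025) show that a sender with commitment power profits from releasing information gradually to a receiver who updates in this way. Fong, Lin and Palfrey establish upper hemicontinuity in $\chi$ for a fixed finite game. However, the direct estimate of the error in a game with $T$ stages is of order $\chi T$, which says nothing once $T$ exceeds $1/\chi$. It therefore seems possible that any bias, however small, could overturn signaling theory in a long enough interaction.

We show that the error can be bounded in terms of the diversity of the sender's preferences, with no reference to the horizon. Section \ref{sec:model} defines CSE for games with one informed player, observed actions and general type and message spaces.\footnote{We do not study the Sequential Cursed Equilibrium of Cohen and Li (2022), which is a different extension of cursedness to dynamic games.} Section \ref{sec:bound} contains the main result. In every CSE, the strategy profile that the receiver perceives is an ex ante $\varepsilon$-equilibrium of the game without cursedness, with
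\[
\varepsilon=\frac{2\chi}{1-\chi+\chi\log\chi}\int_0^\infty \E\left[\log\frac{1}{F(B(\theta,r))}\right]dr
\]
(Proposition \ref{prop:main}). Here $F$ is the prior and $B(\theta,r)$ is the set of types whose preferences are within $r$ of those of $\theta$. The sender's actual expected payoff is within $\varepsilon$ of her payoff in that profile. For every prior, the integral also gives the worst-case error as $\chi\to0$, up to a factor of eight (Proposition \ref{prop:sharp}). Thus a horizon-free bound of order $\chi$ exists if and only if the integral is finite.

The result does not hold because the receiver's picture of play is accurate. With a continuum of types, she may assign almost no probability to an event that is certain to occur. The reason lies in the sender's incentives. In the receiver's mind, the sender occasionally makes a mistake by sending a message meant for another type. If such a mistake is costly, then all nearby types avoid that message too. The message therefore tells the receiver something about which neighborhood the type lies in, and there is only a finite amount of that kind to learn. Perceived mistakes may be very numerous, but few of them can be costly.\footnote{Bounding the number of informative periods by a relative entropy is the method of Gossner (2011) for the reputation problem of Fudenberg and Levine (1992). Summing over scales is the chaining method of Dudley (1967). Integrals of ball probabilities go back to Fernique (1975), and Asadi, Abbe and Verd\'u (2018) chain mutual information. What we add is the link, specific to cursed beliefs, between the payoff cost of a perceived mistake and the scale at which it is informative.}

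Section \ref{sec:spence} returns to the job market with a continuum of types, a density bounded above and below, and costs inversely proportional to ability. There we pass from perceived play to actual wages and effort (Proposition \ref{prop:spence}). However education is divided into stages, the firm's average pricing error is of order at most $\chi$. The same is true of wage compression when wages rise with ability at a rate bounded away from zero. Moreover, every equilibrium outcome is within order $\chi^{1/3}$ of an exact Bayesian equilibrium outcome of the one-shot game.

Section \ref{sec:inflation} shows that the dimension of private information matters. If workers also know $d$ aptitudes unrelated to productivity, all of them can be overpaid by an amount of order $\min\{\chi d,1\}$, which matches our upper bound (Proposition \ref{prop:inflation}). Proofs are in Appendix A. Appendix B gives a simpler horizon-free bound for finite games with any number of informed players.

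\section{Cursed Sequential Equilibrium in Multi-Stage Signaling Games}
\label{sec:model}

There is a sender (player 1) and a receiver (player 2). The sender privately observes a type $\theta$, drawn from a prior $F$ on a Polish space $\Theta$. Play lasts for $T<\infty$ stages. At stage $t$, after the public history $h=h^{t-1}$, the sender chooses $m_t\in M(h)$ and the receiver simultaneously chooses $a_t\in A(h)$. Both choices are then observed. The action sets are nonempty Borel subsets of Polish spaces and do not depend on $\theta$. They may be singletons, so alternating moves are included.

Payoffs $u_1(\theta,z)$ and $u_2(\theta,z)$ depend on the type and the terminal history $z$. They are bounded, but the bound enters none of the constants in Sections \ref{sec:bound} and \ref{sec:spence}. Payoffs, strategies and beliefs are Borel measurable. Logarithms are natural, and $\chi\in(0,1)$ throughout.

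An assessment consists of behavioral strategies $\sigma_1(\cdot|\theta,h)$ and $\sigma_2(\cdot|h)$ and beliefs $\mu(\cdot|h)\in\Delta(\Theta)$. The sender's \emph{average} and \emph{perceived} strategies are
\[
\bar\sigma_1(\cdot|h)=\int\sigma_1(\cdot|\theta,h)\,\mu(d\theta|h),
\qquad
\sigma_1^\chi(\cdot|\theta,h)=\chi\bar\sigma_1(\cdot|h)+(1-\chi)\sigma_1(\cdot|\theta,h).
\]
Let $P$ be the \emph{actual} distribution of $(\theta,z)$, generated by $(\sigma_1,\sigma_2)$. Let $Q$ be the \emph{perceived} distribution, generated by $(\sigma_1^\chi,\sigma_2)$. The type has distribution $F$ under both.

\begin{definition}\label{def:cse}
An assessment is a $\chi$-CSE if
\begin{itemize}
\item[(i)] for each $t$, $\mu(\cdot|h^t)$ is a conditional distribution of $\theta$ given $h^t$ under $Q$;
\item[(ii)] for every type and after every history, $\sigma_1$ is optimal against $\sigma_2$;
\item[(iii)] after every history $h$, $\sigma_2$ is optimal against $\sigma_1^\chi$ given $\mu(\cdot|h)$.
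\end{itemize}
\end{definition}

Condition (i) is the $\chi$-cursed Bayes' rule along the perceived path of play. For finite games, Fong, Lin and Palfrey also impose $\chi$-consistency off the path, and Lin and Tan add a cursed intuitive criterion. Our upper bounds use only (i)--(iii), so they hold under any such refinement. They apply to every equilibrium that exists, and we make no general existence claim for infinite games.

\begin{remark}\label{rem:digits}
The distributions $P$ and $Q$ can be far apart for any $\chi>0$. Let $\theta$ be uniform on $[0,1]$, and let an indifferent sender report one binary digit of $\theta$ per stage. All $T$ reports are true with probability one under $P$, and with probability $(1-\chi/2)^T$ under $Q$.
\end{remark}

\section{The Entropy Bound}
\label{sec:bound}

We measure the distance between types by the difference in their incentives. Let $\rho$ be a bounded Borel pseudometric on $\Theta$ such that, for all types $\theta,\theta'$ and terminal histories $z,z'$,
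\begin{equation}\label{eq:L}
\big|[u_1(\theta,z)-u_1(\theta,z')]-[u_1(\theta',z)-u_1(\theta',z')]\big|\le\rho(\theta,\theta').\tag{L}
\end{equation}
No such restriction is placed on the receiver's payoff. Write $B(\theta,r)=\{\theta':\rho(\theta,\theta')\le r\}$.

\begin{definition}
The entropy of $F$ at scale $r$ and the entropy integral of $F$ are
\[
H_F(r)=\int\log\frac1{F(B(\theta,r))}\,F(d\theta),
\qquad
\Ent(F)=\int_0^\infty H_F(r)\,dr .
\]
The \emph{gap} of a $\chi$-CSE is $\Gamma=\E_P[u_1]-\E_Q[u_1]$.
\end{definition}

The gap measures exactly how far the perceived profile $(\sigma_1^\chi,\sigma_2)$ is from being a Bayesian Nash equilibrium. By (iii), the receiver has no profitable deviation from this profile. By (ii), the sender's best deviation is $\sigma_1$, which gains $\Gamma$ ex ante. Since every type gains weakly, $\Gamma$ is also the mean absolute difference between actual and perceived interim payoffs.

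Our bounds are expressed through
\[
\kappa=\kappa(\chi)=\frac{\chi}{1-\chi+\chi\log\chi}.
\]
We have $\kappa/\chi\to1$ as $\chi\to0$, and $\kappa\le7\chi$ for $\chi\le1/2$.

The first step counts perceived mistakes. For a distribution $G$ on $\Theta$, let $Q_G$ be the distribution of $(\theta,z)$ when the type is drawn from $G$ and play follows the same profile $(\sigma_1^\chi,\sigma_2)$. Let $D(G\|F)$ denote relative entropy.

\begin{proposition}\label{prop:count}
Fix a $\chi$-CSE and a distribution $G$ concentrated on a Borel set $J\subseteq\Theta$. Let $S_h\subseteq M(h)$ be a jointly measurable family of sets such that $\sigma_1(S_h|\theta,h)=0$ for all $\theta\in J$ and all $h$. Then
\[
\E_{Q_G}\big[\#\{t:m_t\in S_{h^{t-1}}\}\big]\le\kappa\,D(G\|F).
\]
In particular, for $G=F(\cdot|J)$ the bound is $\kappa\log(1/F(J))$.
\end{proposition}

In other words, the receiver expects the members of a group to send messages that none of them would choose only a bounded number of times. By \eqref{eq:L}, a message that is costly for one type is avoided by a whole ball of types. Applying the count to balls of every radius gives our main result.

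\begin{proposition}\label{prop:main}
In every multi-stage signaling game satisfying \eqref{eq:L}, every $\chi$-CSE has
\[
0\le\Gamma\le2\kappa\,\Ent(F).
\]
Hence the perceived profile is an ex ante $2\kappa\Ent(F)$-equilibrium of the game without cursedness, and the receiver's strategy is an exact best response in it.
\end{proposition}

\begin{corollary}\label{cor:dim}
If $\Theta\subseteq[0,1]^d$ and \eqref{eq:L} holds with $\rho(\theta,\theta')=L\|\theta-\theta'\|_\infty$, then $\Gamma\le3Ld\,\kappa$ for every prior, every horizon and all message spaces.
\end{corollary}

The receiver may act at every stage, so these results cover long two-sided conversations and bargaining with one informed party as well as signaling.

We next show that the entropy integral is the right measure. Fix $(\Theta,\rho,F)$. Let $\Gamma^*(\chi)$ be the supremum of the gap over all games satisfying \eqref{eq:L} and all of their $\chi$-CSE.

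\begin{proposition}\label{prop:sharp}
For every $(\Theta,\rho,F)$,
\[
\frac14\,\Ent(F)\le\liminf_{\chi\to0}\frac{\Gamma^*(\chi)}{\chi}\le\limsup_{\chi\to0}\frac{\Gamma^*(\chi)}{\chi}\le2\,\Ent(F).
\]
In particular, $\Gamma^*(\chi)=O(\chi)$ as $\chi\to0$ if and only if $\Ent(F)<\infty$.
\end{proposition}

One family of games gives the lower bound for all priors. The sender announces a long list that contains her own type among decoys drawn from $F$. She then deletes the entries one at a time, and she wants the last entry to be close to her type. At each deletion the receiver suspects that the sender has struck out her own type. Early deletions test the fine structure of the prior and late deletions test its coarse structure.\footnote{The gap in this game can be made to affect behavior. Suppose the receiver must forecast the sender's payoff at the first stage, under quadratic loss. Her forecast is $0$ in every Bayesian equilibrium and $-\Gamma$ in the $\chi$-CSE.}

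Proposition \ref{prop:main} does not by itself control the receiver's actual payoff. An indifferent sender, as in Remark \ref{rem:digits}, has zero gap whatever she does. To control actual outcomes we need incentives to determine behavior, as they do under single crossing.

\section{Job Market Signaling with Many Stages}
\label{sec:spence}

The worker's productivity $\theta$ lies in $[\tl,\tu]$, where $0<\tl<\tu$. It has a density $f$ with $0<f_0\le f\le f_1$. A \emph{protocol} is a game of the following form. The worker moves alone for any finite number of stages, producing a transcript $y$. Each transcript requires total effort $X(y)\ge0$, where $X$ is bounded and some transcript requires no effort. The firm then chooses a wage $W\in[\tl,\tu]$. The worker receives $W-X(y)/\theta$ and the firm receives $-(W-\theta)^2$.

A protocol may mix costly choices with cheap talk, and the options at one stage may depend on earlier choices.\footnote{The firm does not make offers while education is in progress, as it does in N\"oldeke and van Damme (1990) and Swinkels (1999).} The continuum model of Lin and Tan, with any large cap on education, is the protocol with one choice $e$ and $X=e^2$. By the \emph{one-shot Bayesian game} we mean the standard model in which the worker chooses an effort in $\mathbb{R}_+$ once and the firm is not cursed.

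In any $\chi$-CSE, almost every type $\theta$ obtains a deterministic wage $w(\theta)$ and exerts a deterministic effort $x(\theta)$, and $w$ is nondecreasing. The next result concerns these actual outcomes. Expectations without a subscript are taken over $\theta\sim F$.

\begin{proposition}\label{prop:spence}
There is a constant $C$, depending only on $\tl,\tu,f_0,f_1$, such that every $\chi$-CSE of every protocol has the following properties.
\begin{itemize}
\item[1.] For every $1$-Lipschitz function $g$ with $|g|\le1$,
\[
\big|\E[(\theta-w(\theta))\,g(w(\theta))]\big|\le C\kappa .
\]
In particular, the average wage is within $C\kappa$ of average productivity.
\item[2.] If $w(\theta')-w(\theta)\ge\lambda(\theta'-\theta)$ for some $\lambda\in(0,1]$ and all $\theta<\theta'$, then
\[
\E|w(\theta)-\theta|\le C\kappa/\lambda,
\qquad
\E\big|x(\theta)-\tfrac12(\theta^2-\tl^2)\big|\le C\sqrt{\kappa/\lambda}.
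\]
\item[3.] The one-shot Bayesian game has a perfect Bayesian equilibrium, with wages $w^*$ and efforts $x^*$, such that
\[
\E|w(\theta)-w^*(\theta)|+\E|x(\theta)-x^*(\theta)|\le C\kappa^{1/3}.
\]
\end{itemize}
\end{proposition}

Part 1 says that the firm approximately breaks even in each broad wage bracket. Part 2 says that equilibria with uniformly increasing wages are close to the Riley outcome, in which the wage is $\theta$ and effort is $(\theta^2-\tl^2)/2$. Part 3 covers all equilibria, including those with pooling.

The linear rates in parts 1 and 2 cannot be improved. The separating equilibrium of Lin and Tan (Proposition 6) has $w(\theta)=\chi\E[\theta]+(1-\chi)\theta$, so that
\[
\E|w-\theta|=\chi\,\E\big|\theta-\E[\theta]\big|,
\qquad
\E[(\theta-w)w]=\chi(1-\chi)\operatorname{Var}(\theta).
\]
Thus a single education choice already produces the largest possible order of these distortions. We do not know whether the exponent $1/2$ in part 2 or the exponent $1/3$ in part 3 is optimal.

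\section{Application: Wage Inflation with High-Dimensional Types}
\label{sec:inflation}

Consider any job market in which the firm pays its expectation of productivity and the worker receives the wage minus a nonnegative cost. Under $Q$, the mean wage equals mean productivity. So under the assumptions of Corollary \ref{cor:dim}, the worker's actual expected payoff exceeds mean productivity by at most $3Ld\kappa$. We now show that this excess can indeed grow with the dimension.

A worker has productivity $s\in\{0,1\}$, with $\Pr(s=1)=p\in(0,1)$. She also has aptitudes $\omega\in\{0,1\}^d$, which are uniform and independent of $s$. At each stage $t\le d$ she chooses a course $m_t\in\{0,1\}$. She is \emph{mismatched} if $m_t\ne\omega_t$ for some $t$. She then decides whether to obtain a certificate. Finally, the firm chooses $W\in[0,1]$ and receives $-(W-s)^2$. Being mismatched costs the worker $1$. The certificate costs a further $1$ if she is mismatched and has $s=0$, and is otherwise free.

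\begin{proposition}\label{prop:inflation}
Let $\pi=(1-\chi/2)^d$. This game has a $\chi$-CSE in which every transcript has positive perceived probability, no worker bears any cost, and every worker is paid
\[
w_1=p+\frac{(1-\chi)\,p(1-p)(1-\pi)}{p+(1-p)\pi}.
\]
Hence $w_1-p\ge(1-\chi)p(1-p)(1-e^{-\chi d/2})$, and $w_1\to1$ if $\chi\to0$ and $\chi d\to\infty$.
\end{proposition}

In actual play everyone chooses the right courses and obtains the certificate, so the record says nothing about productivity. The firm, however, thinks that a worker with a long record has probably chosen badly somewhere. Among mismatched workers the certificate would indicate high productivity, and the firm pays accordingly. No transcript is a surprise to the firm, so restrictions on off-path beliefs do not remove this equilibrium.

The average wage is $p$ in every Bayesian equilibrium of this game. The type has $d+1$ coordinates and \eqref{eq:L} holds with $L=4$, so the worker's expected payoff is at most $p+12(d+1)\kappa$ in every $\chi$-CSE. For fixed $p$ and $\chi\le1/2$, her largest equilibrium gain over $p$ is therefore of exact order $\min\{\chi d,1\}$.

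This suggests an experimental comparison. Spreading a signal about one characteristic over many decisions should leave the average wage of a slightly cursed market close to average productivity. Adding decisions that each depend on a new private characteristic can move it far away.

\newpage
\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\setcounter{proposition}{0}
\renewcommand{\theproposition}{S.\arabic{proposition}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Omitted Proofs}

We use three standard facts about relative entropy on standard Borel spaces (Gray, 2011).
\begin{itemize}
\item \emph{Data processing.} Applying the same Markov kernel to two distributions does not increase their relative entropy.
\item \emph{Chain rule.} The relative entropy of two laws of a finite sequence is the sum of the relative entropies of the one-step conditional laws, each averaged under the first law.
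\item \emph{Mutual information.} For any pair $(\theta,\zeta)$ and any distribution $\nu$,
\[
\E\,D\big(\mathrm{law}(\theta|\zeta)\,\|\,\mathrm{law}(\theta)\big)=\E\,D\big(\mathrm{law}(\zeta|\theta)\,\|\,\mathrm{law}(\zeta)\big)\le\E\,D\big(\mathrm{law}(\zeta|\theta)\,\|\,\nu\big).
\]
\end{itemize}

\subsection*{Proof of Proposition \ref{prop:count}}

We may assume $D(G\|F)<\infty$, so that $Q_G$ is absolutely continuous with respect to $Q$. Put $p_t=\bar\sigma_1(S_{h^{t-1}}|h^{t-1})$, and consider the event $m_t\in S_{h^{t-1}}$ conditional on $h^{t-1}$.

Under $Q$ this event has probability $p_t$. Indeed, by (i) the type has conditional law $\mu(\cdot|h^{t-1})$, and $\sigma_1^\chi$ averages to $\bar\sigma_1$ under that law. Under $Q_G$ it has probability $\chi p_t$, because $\sigma_1^\chi(S_h|\theta,h)=\chi\bar\sigma_1(S_h|h)$ for every $\theta\in J$.

By data processing, the relative entropy of the two conditional laws of $(m_t,a_t)$ is therefore at least
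\[
\chi p_t\log\chi+(1-\chi p_t)\log\frac{1-\chi p_t}{1-p_t}
\;\ge\;\chi p_t\log\chi+(1-\chi)p_t=\frac{\chi p_t}{\kappa},
\]
where we used $\alpha\log(\alpha/\beta)\ge\alpha-\beta$. The laws of $z$ under $Q_G$ and $Q$ arise from $G$ and $F$ through the same kernel, so their relative entropy is at most $D(G\|F)$. The chain rule now gives
\[
D(G\|F)\ge\frac1\kappa\sum_t\E_{Q_G}[\chi p_t]=\frac1\kappa\sum_tQ_G(m_t\in S_{h^{t-1}}).\qquad\blacksquare
\]

\subsection*{Proof of Proposition \ref{prop:main}}

\noindent\textbf{Step 1: The gap is a sum of one-stage losses.}
Let $V_h(\theta)$ be the expected payoff of type $\theta$ when play continues from $h$ according to $(\sigma_1,\sigma_2)$. Define the loss from message $m$ by
\[
\ell_h(\theta,m)=V_h(\theta)-\int V_{(h,m,a)}(\theta)\,\sigma_2(da|h),
\]
and write $\ell_t=\ell_{h^{t-1}}(\theta,m_t)$. By (ii) the loss is nonnegative. Its mean under $\sigma_1(\cdot|\theta,h)$ is zero, so for all $\theta$ and $h$,
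\begin{equation}\label{eq:avoid}
\sigma_1\big(\{m:\ell_h(\theta,m)>0\}\,\big|\,\theta,h\big)=0.
\end{equation}
Under $Q$ the receiver still uses $\sigma_2$, so $\E_Q[V_{h^{t-1}}(\theta)-V_{h^t}(\theta)]=\E_Q[\ell_t]$. Also $\E_Q[V_{h^0}(\theta)]=\E_P[u_1]$ and $V_z(\theta)=u_1(\theta,z)$. Summing over $t$ gives
\begin{equation}\label{eq:telescope}
\Gamma=\sum_t\E_Q[\ell_t]\ge0.
\end{equation}

\noindent\textbf{Step 2: Losses are Lipschitz in the type.}
Fix $\theta$ and $\theta'$. By \eqref{eq:L}, the differences $u_1(\theta,z)-u_1(\theta',z)$ all lie in one closed interval $I$ of length $\rho(\theta,\theta')$. Each type can copy the continuation strategy of the other, so (ii) implies $V_h(\theta)-V_h(\theta')\in I$ for every $h$. Thus $\ell_h(\theta,m)-\ell_h(\theta',m)$ is a difference of two points of $I$, and
\begin{equation}\label{eq:lip}
|\ell_h(\theta,m)-\ell_h(\theta',m)|\le\rho(\theta,\theta').
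\end{equation}

\noindent\textbf{Step 3: Counting losses at each scale.}
Fix $r>0$ with $H_F(r)<\infty$. Draw $\theta$ from $F$ and then $\zeta$ from $F(\cdot|B(\theta,r))$. Let $G_\zeta$ be the conditional law of $\theta$ given $\zeta$. For almost every $\zeta$, it is concentrated on $B(\zeta,r)$. The mutual information inequality with $\nu=F$ gives
\[
\E\,D(G_\zeta\|F)\le\E\,D\big(F(\cdot|B(\theta,r))\,\|\,F\big)=H_F(r).
\]
Given $\zeta$, let $S_h=\{m:\ell_h(\zeta,m)>r\}$. For any $\theta\in B(\zeta,r)$, inequality \eqref{eq:lip} shows that
\[
\{m:\ell_h(\theta,m)>2r\}\subseteq S_h\subseteq\{m:\ell_h(\theta,m)>0\}.
\]
By the second inclusion and \eqref{eq:avoid}, Proposition \ref{prop:count} applies with $J=B(\zeta,r)$. By the first inclusion, it yields $\sum_tQ_{G_\zeta}(\ell_t>2r)\le\kappa D(G_\zeta\|F)$. The laws $Q_{G_\zeta}$ average to $Q$, so
\[
\sum_tQ(\ell_t>2r)\le\kappa H_F(r).
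\]
This also holds trivially when $H_F(r)=\infty$. By \eqref{eq:telescope},
\[
\Gamma=2\int_0^\infty\sum_tQ(\ell_t>2r)\,dr\le2\kappa\Ent(F).\qquad\blacksquare
\]

\subsection*{Proof of Corollary \ref{cor:dim}}

We have $H_F(r)=0$ for $r\ge L$. For $r<L$, partition $[0,1]^d$ into $\lceil L/r\rceil^d$ equal cubes. The ball $B(\theta,r)$ contains every type in the cube of $\theta$. So $H_F(r)$ is at most the Shannon entropy of the partition, which is at most $d\log(1+L/r)$. Integrating over $(0,L)$ gives $\Ent(F)\le(2\log2)Ld$, and $4\log2<3$. $\blacksquare$

\subsection*{Proof of Proposition \ref{prop:sharp}}

The upper bound follows from Proposition \ref{prop:main}. For the lower bound, fix $N\ge2$.

\medskip
\noindent\textbf{Step 1: The game and an equilibrium.}
The receiver has no choices. At stage 1 the sender announces a list $(\xi_1,\dots,\xi_N)\in\Theta^N$. At each of the next $N-1$ stages she deletes one remaining position. If $\xi$ is the last entry, her payoff is $-\rho(\theta,\xi)/2$. Condition \eqref{eq:L} holds by the triangle inequality.

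Let type $\theta$ place $\theta$ at a uniformly random position and fill the other positions with independent draws from $F$. At each later stage she protects one remaining position and deletes one of the others uniformly. The protected position is uniform among those whose entry equals $\theta$. If there is none, it is the first position whose entry is nearest to $\theta$.

This strategy is optimal after every history. Defining beliefs stage by stage through (i) gives a $\chi$-CSE.\footnote{If $\Theta$ is finite, the game is finite, and off-path beliefs can be taken as limits along trembles. The equilibrium then satisfies $\chi$-consistency as well.} After stage 1, $V_h(\theta)$ is minus half the distance from $\theta$ to the remaining entries. Neither $P$ nor the losses $\ell_h$ depend on $\chi$.

\medskip
\noindent\textbf{Step 2: The limit as $\chi\to0$.}
For a belief $\nu$, put
\[
\Psi_h(\nu)=\iiint\ell_h(\theta,m)\,\sigma_1(dm|\theta',h)\,\nu(d\theta')\,\nu(d\theta).
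\]
By \eqref{eq:avoid} and (i), $\E_Q[\ell_t]=\chi\,\E_Q[\Psi_h(\mu(\cdot|h))]$ with $h=h^{t-1}$.

Let $\nu_h$ be the conditional law of $\theta$ given $h$ under $P$. Since $Q\ge(1-\chi)^NP$, the total variation distance between $P$ and $Q$ is at most $N\chi$. By the triangle inequality, the $P$-expected total variation distance between $\mu(\cdot|h)$ and $\nu_h$ is then at most $2N\chi$. The maps $\Psi_h$ are uniformly bounded and uniformly Lipschitz in total variation. Therefore
\[
\lim_{\chi\to0}\E_Q[\ell_t]/\chi=\E_P[\Psi_h(\nu_h)].
\]

\noindent\textbf{Step 3: Evaluating the limit.}
The law $P$ can be generated as follows. Draw $\xi_1,\dots,\xi_N$ independently from $F$, delete positions in an independent uniformly random order, and let $\theta$ be the surviving entry. Conditional on $\theta$ and the history, the surviving position is uniform among the remaining positions with entry $\theta$. So this procedure reproduces the strategy in Step 1.

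When $n\ge2$ entries remain, it follows that $\nu_h$ is their empirical distribution and that, on average under $\nu_h$, each position is deleted with probability $1/n$. Type $\xi_i$ loses nothing unless position $i$ is deleted. Hence, with $i$ and $j$ ranging over the remaining positions,
\[
\Psi_h(\nu_h)=\frac1{2n^2}\sum_i\min_{j\ne i}\rho(\xi_i,\xi_j).
\]
The remaining entries are independent draws from $F$, so
\[
\E_P[\Psi_h(\nu_h)]=\frac1{2n}\int_0^\infty\!\!\int\big(1-F(B(\theta,r))\big)^{n-1}F(d\theta)\,dr.
\]
The loss at stage 1 is nonnegative. By \eqref{eq:telescope}, $\liminf_{\chi\to0}\Gamma^*(\chi)/\chi$ is thus at least the sum of these terms over $n=2,\dots,N$. Now let $N\to\infty$ and use monotone convergence together with
\[
\sum_{n\ge2}\frac{(1-b)^{n-1}}{2n}\ge\frac14\sum_{k\ge1}\frac{(1-b)^k}{k}=\frac14\log\frac1b,\qquad b\in[0,1].\qquad\blacksquare
\]

\subsection*{Proof of Proposition \ref{prop:spence}}

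Write $\Delta=\tu-\tl$. The letter $C$ denotes constants that depend only on $\tl,\tu,f_0,f_1$.

Multiplying the payoff of type $\theta$ by $\theta$ does not change the equilibria, so we take $u_1=\theta W-X$.\footnote{This rescaling is the familiar link between signaling and the payment identity of mechanism design; see Frankel and Kartik (2026).} Then \eqref{eq:L} holds with $\rho(\theta,\theta')=\Delta|\theta-\theta'|$. After transcript $y$ the firm pays the mean $W(y)$ of $\mu(\cdot|y)$, so
\begin{equation}\label{eq:calib}
\E_Q[\theta\,|\,W]=W.
\end{equation}

The equilibrium payoff $U(\theta)=\max_y[\theta W(y)-X(y)]$ is convex and Lipschitz, and the wage of any optimal transcript is a subgradient. Let $w$ be the right derivative of $U$ (the left derivative at $\tu$). Then $w$ is nondecreasing, and almost every type surely receives $w(\theta)$ and exerts effort
\begin{equation}\label{eq:envelope}
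x(\theta)=\theta w(\theta)-\tl\,b-\int_{\tl}^\theta w(s)\,ds,\qquad\text{where } b=U(\tl)/\tl .
\end{equation}
Since some transcript requires no effort, $b\ge\tl$. Since effort is nonnegative, $b$ is at most the wage of a transcript that is optimal for $\tl$. Hence
\begin{equation}\label{eq:floor}
\tl\le b\le w(\theta)\quad\text{for all }\theta\in[\tl,\tu].
\end{equation}

\medskip
\noindent\textbf{Step 1: Perceived wages are close to actual wages.}
We prove that
\begin{equation}\label{eq:eta}
\eta:=\E_Q|W-w(\theta)|\le C\kappa.
\end{equation}
Let $R=U(\theta)-(\theta W-X)$. The firm moves only at the end and does not randomize, so $R=\sum_t\ell_t$ almost surely under $Q$. For every type $\theta'$ we have $\theta'W-X\le U(\theta')$, that is,
\[
(\theta'-\theta)W\le U(\theta')-U(\theta)+R .
\]
Extend $w$ by $\tl$ to the left of $[\tl,\tu]$ and by $\tu$ to the right. For $\delta>0$, take $\theta'=\theta\pm\delta$ when this is a type, and use $W\in[\tl,\tu]$ when it is not. By convexity of $U$,
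\[
w(\theta-\delta)-R/\delta\le W\le w(\theta+\delta)+R/\delta,
\]
and therefore
\begin{equation}\label{eq:slope}
|W-w(\theta)|\le w(\theta+\delta)-w(\theta-\delta)+R/\delta.
\end{equation}

For $k\ge0$, let $N_k=\#\{t:\ell_t>\Delta^22^{-k}\}$, and divide $[\tl,\tu]$ into $2^k$ equal intervals. For such an interval $J$, put
\[
S_h=\{m:\textstyle\sup_{\theta\in J}\ell_h(\theta,m)>\Delta^22^{-k}\}.
\]
By \eqref{eq:lip}, these sets are measurable and every type in $J$ has a positive loss on them. By \eqref{eq:avoid} and Proposition \ref{prop:count}, $\E_Q[N_k|\theta\in J]\le\kappa\log(1/F(J))$. Thus $N_0=0$ almost surely. Since $F(J)\ge f_0\Delta2^{-k}$, we also have
\begin{equation}\label{eq:Nk}
\E_Q[N_k\,|\,\theta\in J]\le C\kappa k\qquad(k\ge1).
\end{equation}

As $N_0=0$, we have $R\le2\Delta^2\sum_{j\ge1}2^{-j}N_j$. Put $\delta_k=2^{-k/2}$. If $R=0$, letting $\delta\to0$ in \eqref{eq:slope} gives $W=w(\theta)$, except at the countably many jumps of $w$. If $R>0$, let $k$ be the first index with $N_k\ge1$, and use \eqref{eq:slope} with $\delta=\delta_k$. In that case
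\[
R/\delta_k\le2\Delta^2\sum_{j\ge k}2^{k/2-j}N_j\le2\Delta^2\sum_{j\ge1}\delta_jN_j .
\]
In both cases, almost surely,
\begin{equation}\label{eq:chain}
|W-w(\theta)|\le\sum_{k\ge1}N_k\big[w(\theta+\delta_k)-w(\theta-\delta_k)+2\Delta^2\delta_k\big].
\end{equation}

Let $c=1+\Delta$. If $\theta$ and $\theta'$ lie in the same interval $J$ of level $k$, then
\[
w(\theta+\delta_k)-w(\theta-\delta_k)\le w(\theta'+c\delta_k)-w(\theta'-c\delta_k).
\]
Averaging over $\theta'\in J$ and summing over $J$ gives
\[
\sum_JF(J)\sup_{\theta\in J}\,[w(\theta+\delta_k)-w(\theta-\delta_k)]
\le f_1\int_{\mathbb R}[w(s+c\delta_k)-w(s-c\delta_k)]\,ds=2cf_1\Delta\,\delta_k .
\]
Together with \eqref{eq:Nk} and \eqref{eq:chain}, this yields $\eta\le C\kappa\sum_kk\,2^{-k/2}$, which proves \eqref{eq:eta}.

\medskip
\noindent\textbf{Step 2: Parts 1 and 2.}
By \eqref{eq:calib}, $\E_Q[(\theta-W)g(W)]=0$. The map $v\mapsto(\theta-v)g(v)$ is $(1+\Delta)$-Lipschitz on $[\tl,\tu]$, so part 1 follows from \eqref{eq:eta}.

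For part 2, the inverse of $w$ on the type space extends to a $(1/\lambda)$-Lipschitz function $\psi$ on $\mathbb R$ with $\psi(w(\theta))=\theta$. Thus $\E_Q|\psi(W)-\theta|\le\eta/\lambda$. By \eqref{eq:calib} and Jensen's inequality, also $\E_Q|\psi(W)-W|\le\eta/\lambda$. Hence
\[
\E|w-\theta|\le\eta+2\eta/\lambda\le C\kappa/\lambda .
\]
By \eqref{eq:floor}, $\E|w-\theta|\ge\E[(b-\theta)^+]\ge f_0(b-\tl)^2/2$. Formula \eqref{eq:envelope} gives the effort $(\theta^2-\tl^2)/2$ when $w(\theta)=\theta$ and $b=\tl$. So the mean distance of $x$ from that effort is at most $C(\E|w-\theta|+b-\tl)$. Since $\E|w-\theta|\le\Delta$, this is at most $C\sqrt{\E|w-\theta|}$.

\medskip
\noindent\textbf{Step 3: A nearby partition into intervals.}
We iron the function $2w-\theta$, in the sense of Myerson (1981). Let $v$ be its projection in $L^2(F)$ onto the closed convex cone of nondecreasing functions.

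For $\epsilon>0$ the function $v+\epsilon w$ is in the cone. For Lipschitz $\psi$ and small $\epsilon$, so are $v\pm\epsilon\psi(v)$. The first-order conditions for the projection therefore give
\begin{equation}\label{eq:proj}
\E[(2w-\theta-v)\,w]\le0,\qquad v=\E[2w-\theta\,|\,v].
\end{equation}
In particular, we may take $v$ nondecreasing everywhere with $|v|\le C$.

The level sets of $v$ partition the types into intervals, possibly singletons, which we call cells. Let $\hat w=\E[\theta|v]$ be the mean type in each cell. We have $\E[(w-\theta)v]=\E[(w-\hat w)v]$. By \eqref{eq:proj}, we also have $\E[(\theta-w)w]\ge\E[(w-v)w]$ and $\E[\hat wv]=2\E[\hat ww]-\E[\hat w^2]$. Consequently
\[
\E[(w-\theta)v]+\E[(\theta-w)w]\ge\E[w^2-\hat wv]=\E[(w-\hat w)^2].
\]
The second term on the left is at most $C\kappa$ by part 1. For the first, let $\Phi$ be a primitive of $v$, which is convex. Then
\[
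\E[(w-\theta)v]\le C\eta+\E_Q[(W-\theta)v(\theta)]\le C\eta+\E_Q[\Phi(W)-\Phi(\theta)]\le C\eta,
\]
where the last step uses \eqref{eq:calib} and Jensen's inequality. Thus $\E[(w-\hat w)^2]\le\gamma^3$ with $\gamma=C\kappa^{1/3}$. In particular, $\E|w-\hat w|\le\min\{\Delta,\gamma^{3/2}\}\le C\gamma$.

\medskip
\noindent\textbf{Step 4: Adjusting the lowest cells.}
We find a partition into intervals whose cell means $w^*$ satisfy
\begin{equation}\label{eq:wstar}
w^*\ge b-\gamma-\gamma/f_0,\qquad\E|w^*-\hat w|\le2\Delta\gamma.
\end{equation}
The set $I=\{\hat w<b-\gamma\}$ is an initial interval and a union of cells. If it is empty, or if $b-\gamma\le\tl+\gamma/f_0$, then $w^*=\hat w$ works.

Otherwise, \eqref{eq:floor} and Chebyshev's inequality give $F(I)\le\gamma$, so $\sup I\le\tl+\gamma/f_0<b-\gamma$. Any type below $b-\gamma$ and outside $I$ lies in a cell with mean at least $b-\gamma$, and that cell must contain $b-\gamma$. So all these types lie in one cell $J$, which is adjacent to $I$.

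Merge $I$ and $J$ into a single cell, and let $l$ be its length. Its mean is at least
\[
\E[\theta|J]-\frac{F(I)\,l}{F(I\cup J)}\ge b-\gamma-\frac{\gamma}{f_0}.
\]
The merger changes $\hat w$ by at most $\Delta$ on $I$ and by at most $\Delta F(I)/F(I\cup J)$ on $J$. This proves \eqref{eq:wstar}.

\medskip
\noindent\textbf{Step 5: Part 3.}
Let $b^*=\min\{b,\inf w^*\}$. Then $b^*\ge\tl$ and $|b-b^*|\le C\gamma$. Define
\[
U^*(\theta)=\tl\,b^*+\int_{\tl}^\theta w^*(s)\,ds,\qquad x^*(\theta)=\theta w^*(\theta)-U^*(\theta).
\]
Since $w^*$ is nondecreasing and $w^*\ge b^*$, we have $x^*\ge0$, and no type gains by imitating another. Effort is constant within cells and strictly increasing across cells, so $w^*=\E[\theta|x^*]$.

After any other effort, let the firm believe that the type is $\tl$. Such a deviation earns at most $\theta\tl\le U^*(\theta)$. We have therefore constructed a perfect Bayesian equilibrium of the one-shot game. Steps 3 and 4 give $\E|w-w^*|\le C\gamma$, and \eqref{eq:envelope} then gives $\E|x-x^*|\le C\gamma$. $\blacksquare$

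\subsection*{Proof of Proposition \ref{prop:inflation}}

Let every type choose $m_t=\omega_t$ after every history, and obtain the certificate unless she is mismatched and has $s=0$.

By induction on $t$, the firm regards $\omega_t$ as uniform and independent of the past, so the average strategy at each course stage is uniform. Under $Q$, each course thus differs from the corresponding aptitude with probability $\chi/2$, independently across stages and independently of the type. After any list of courses, the firm assigns probability $\pi$ to there being no mismatch, independently of $s$.

The certificate is then perceived to be chosen with probability $p+(1-p)\pi\in(0,1)$, so every transcript has positive probability under $Q$. By (i), the wages with and without the certificate are
\[
w_1=\chi p+(1-\chi)\frac{p}{p+(1-p)\pi},\qquad w_0=\chi p.
\]
They do not depend on the courses, and $0<w_1-w_0<1$. So the certificate decisions are optimal. A worker who is not yet mismatched earns $w_1$ by following the strategy, and at most $w_1-1$ by choosing a wrong course. A worker who is already mismatched is indifferent between courses. Hence the assessment is a $\chi$-CSE.

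In actual play nobody is mismatched, and everybody earns $w_1$ at no cost. Rearranging gives the stated formula, and the remaining claims follow from $\pi\le e^{-\chi d/2}$. $\blacksquare$

\section{Additional Results}

\subsection*{Finite Games with Many Informed Players}

With finitely many types, actual and perceived play can be compared directly. This gives a horizon-free bound in the full setting of Fong, Lin and Palfrey (2025).\footnote{The argument is in the spirit of Epstein, Noor and Sandroni (2010), who show that an agent who underreacts to data eventually forecasts correctly. Remark \ref{rem:digits} shows why it cannot extend to a continuum of types.}

There are finitely many players, types, actions and stages. Actions are observed, the prior $F$ on type profiles has full support, and payoffs lie in $[0,1]$. Type $\theta_i$ perceives the other players as using $\sigma^\chi_{-i}=\chi\bar\sigma_{-i}+(1-\chi)\sigma_{-i}$, where
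\[
\bar\sigma_{-i}(a_{-i}|h,\theta_i)=\sum_{\theta_{-i}}\mu_i(\theta_{-i}|h,\theta_i)\,\sigma_{-i}(a_{-i}|h,\theta_{-i}).
\]
In a $\chi$-CSE she updates $\mu_i$ by Bayes' rule with respect to $\sigma_{-i}^\chi$ whenever the others' actions have positive perceived probability, and her strategy is optimal against $\sigma^\chi_{-i}$.

\begin{proposition}
In any $\chi$-CSE of such a game, type $\theta_i$ can raise her actual expected payoff by at most
\[
\frac{2\chi}{1-\chi}\sum_{\theta_{-i}}F(\theta_{-i}|\theta_i)\log\frac1{F(\theta_{-i}|\theta_i)}
\]
by changing her strategy, whatever the number of stages.
\end{proposition}

\noindent\emph{Proof:} Put $\beta=\chi/(1-\chi)$. Fix a type profile $\theta$ and a terminal history along which the others' actions have positive probability under $\sigma_{-i}(\cdot|\cdot,\theta_{-i})$. By induction, the belief in $\theta_{-i}$ stays positive along this history.

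Let $r_t=\sigma_{-i}/\bar\sigma_{-i}$, evaluated at the actions of stage $t$, and let $q_t=\chi+(1-\chi)r_t$. Stage $t$ multiplies the belief in $\theta_{-i}$ by $q_t$, so $\prod_tq_t\le1/F(\theta_{-i}|\theta_i)$. The weighted arithmetic-geometric mean inequality gives $q_t\ge r_t^{1-\chi}$, and hence $r_t/q_t\le q_t^\beta$. Therefore
\[
\prod_t\frac{\sigma_{-i}}{\sigma^\chi_{-i}}=\prod_t\frac{r_t}{q_t}\le F(\theta_{-i}|\theta_i)^{-\beta}.
\]
So for any strategy of player $i$, the perceived law of play given $\theta$ is at least $F(\theta_{-i}|\theta_i)^\beta$ times the actual law. Their total variation distance is at most
\[
1-F(\theta_{-i}|\theta_i)^\beta\le\beta\log\frac1{F(\theta_{-i}|\theta_i)} .
\]
Averaging over $\theta_{-i}$, the actual and perceived payoffs of any strategy differ by at most half the stated bound. The equilibrium strategy maximizes the perceived payoff, and the claim follows. $\blacksquare$

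\end{document}
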